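# A Short Proof of a Corrected Splitting Theorem for Flat Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumption-Based Argumentation (ABA) models defeasible reasoning by rules and assumptions. Splitting evaluates an ABA framework in two stages: an extension of a bottom part is chosen, and the top part is rewritten accordingly. Buraglio, Dvořák and Woltran stated a splitting theorem for flat frameworks under stable, admissible, complete, preferred and grounded semantics. We give a short, self-contained proof of both directions for all five semantics, after correcting one auxiliary definition, that of *incompatible sentences*. A correction is unavoidable: with the printed definition, both directions fail under each of these semantics except the stable one. The proof views the rewritten top as two reducts, with a self-attacking assumption that switches between them. It needs no instantiation into argument graphs and no finiteness assumption.

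## 1 Introduction

Formal argumentation studies which positions can reasonably be held when the available information is in conflict. In Assumption-Based Argumentation (ABA) (Bondarenko et al. 1997), a position is a set of assumptions, and it attacks another by deriving the contrary of one of its members. The acceptable positions of an ABA framework (ABAF), called extensions, are hard to compute in general. It is therefore useful to be able to assemble them from extensions of smaller frameworks.

*Splitting* achieves this when one part of a knowledge base does not depend on the rest. It originates in logic programming (Lifschitz and Turner 1994) and was brought to abstract argumentation by Baumann (2011). Extending a workshop paper (Buraglio 2025), Buraglio, Dvořák and Woltran (2026), henceforth BDW, developed it for flat ABAFs. Their main result (BDW, Theorem 3) describes the extensions of an ABAF as the unions of an extension of the bottom with an extension of a *modification* of the top. Their argument first deals with conflict-freeness. It then follows attacks and counter-attacks through separate case analyses for stable, admissible and complete semantics, in each direction. For preferred and grounded semantics, it imports directionality results for frameworks with collective attacks (SETAFs) through an instantiation.

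We replace the case analyses by one computation. Let $N(X)$ be the set of assumptions that $X$ does not attack, so that $N(N(X))$ is the set of those it defends. Across a splitting, each application of $N$ evaluates the top in a reduct, so two applications involve two reducts. The modification contains both. Its fresh self-attacking assumption is absent in the first application and present in the second, and thereby selects the right reduct each time.

The computation also exposes an error. With the set of incompatible sentences printed in BDW, the theorem is false. We prove it with this one set redefined, keeping its hypotheses, its conclusions and the rest of the construction. Our contributions are the following:

- In Section 3 we prove the corrected splitting theorem for all flat ABAFs, in both directions, under stable, admissible, complete, preferred and grounded semantics. The only external result used is the Knaster–Tarski theorem.
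- In Section 4 we refute the printed version for all of these semantics but the stable one. We also show that, whenever some bottom assumption is undecided, ours is the only set of incompatible sentences that works for every top.
- We then discuss related work (Section 5) and conclude (Section 6).

## 2 Preliminaries

**Assumption-Based Argumentation.** We follow the terminology of BDW.

**Definition 1.** An *ABAF* $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of a set $\mathcal L$ of sentences, a set $\mathcal R$ of rules, a set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. A rule $r$ is written $head(r)\gets body(r)$, where $head(r)\in\mathcal L$ and $body(r)\subseteq\mathcal L$ is finite.

A *derivation* of $p$ is a finite labelled tree with root $p$ whose leaves are assumptions or $\top$. Each inner node is the head of a rule and has the body of that rule as its children, or the single child $\top$ if the body is empty. We write $T\vdash p$ if $p$ has a derivation whose set of leaf assumptions is $T$. The *theory* of $X\subseteq\mathcal A$ is
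$$Th_D(X)=\{p\mid T\vdash p\text{ for some }T\subseteq X\}.$$
BDW leave the passage to subsets implicit. The ABAF is *flat* if $Th_D(X)\cap\mathcal A=X$ for all $X\subseteq\mathcal A$. We allow infinite ABAFs and rules with underivable bodies.

**Definition 2.** For $X,Y\subseteq\mathcal A$, the set $X$ *attacks* $Y$ if $\overline a\in Th_D(X)$ for some $a\in Y$. It *defends* $Y$ if it attacks every set that attacks $Y$. A set $E\subseteq\mathcal A$ is

- *conflict-free* ($\mathit{cf}$) if it does not attack $E$;
- *admissible* ($\mathit{adm}$) if it is conflict-free and defends $E$;
- *complete* ($\mathit{com}$) if it is admissible and includes all sets it defends;
- *stable* ($\mathit{stb}$) if it is admissible and attacks $\{a\}$ for all $a\in\mathcal A\setminus E$;
- *preferred* ($\mathit{pref}$) if it is a $\subseteq$-maximal complete set;
- *grounded* ($\mathit{grd}$) if it is a $\subseteq$-minimal complete set.

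We write $\sigma(D)$ for the collection of sets of type $\sigma$.

**Example 1.** Let $\mathcal A=\{a,b,c,y,z\}$ and $\mathcal L=\mathcal A\cup\overline{\mathcal A}\cup\{p,q\}$, with the rules
$$\overline b\gets b\qquad \overline c\gets a\qquad p\gets b\qquad p\gets c\qquad q\gets b,c\qquad \overline y\gets p\qquad \overline z\gets q,b.$$
Every complete set contains the unattacked assumption $a$, which attacks $c$ and thereby defends $z$. A conflict-free set neither contains nor attacks $b$, so it cannot defend $y$ against $\{b\}$. Hence $\{a,z\}$ is the only complete extension, and no admissible set contains $y$.

**Unattacked Assumptions.** For $X\subseteq\mathcal A$ put
$$N(X)=\{a\in\mathcal A\mid \overline a\notin Th_D(X)\}.$$
The operator $N$ reverses inclusions, so $N^2=N\circ N$ preserves them. The sets not attacked by $E$ are exactly the subsets of $N(E)$. Thus $E$ defends $Y$ iff $N(E)$ does not attack $Y$, that is, iff $Y\subseteq N^2(E)$. This gives the familiar characterisations (Dung 1995; Besnard and Doutre 2004):
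$$
\begin{aligned}
E\in\mathit{cf}(D)&\iff E\subseteq N(E),\\
E\in\mathit{adm}(D)&\iff E\subseteq N(E)\text{ and }E\subseteq N^2(E),\\
E\in\mathit{com}(D)&\iff E\subseteq N(E)\text{ and }E=N^2(E),\\
E\in\mathit{stb}(D)&\iff E=N(E).
\end{aligned}\tag{1}
$$

The next fact is also classical (Dung 1995; Bondarenko et al. 1997). We derive it from the Knaster–Tarski theorem (Tarski 1955): a monotone map $f$ on a power set has a least fixed point, and this is contained in every $Y$ with $f(Y)\subseteq Y$.

**Proposition 1.** *For every admissible set $X$ there is a least complete extension containing $X$. In particular, taking $X=\emptyset$, there is exactly one grounded extension.*

*Proof.* Let $G$ be the least fixed point of $f(Y)=X\cup N^2(Y)$. It lies in every complete extension containing $X$. Since $X\subseteq N^2(X)\subseteq N^2(G)$, we have $G=N^2(G)$. It remains to show that $G$ is conflict-free.

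Admissibility gives $X\subseteq N(X)$ and $N^3(X)\subseteq N(X)$. So $f(N(X))\subseteq N(X)$, and hence $G\subseteq N(X)$. Therefore $X\subseteq N^2(X)\subseteq N(G)$. Together with $N^3(G)=N(G)$, this gives $f(N(G))=N(G)$, and hence $G\subseteq N(G)$. ∎

## 3 Splitting via Unattacked Assumptions

The definitions in this section are those of BDW (Definitions 11–14) in our notation, except for the set $\mathsf{IS}$ in Definition 5.

**Definition 3.** A set $S\subseteq\mathcal L$ is a *splitting set* of $D$ if

1. $a\in S\iff\overline a\in S$ for every $a\in\mathcal A$, and
2. $body(r)\subseteq S$ for every $r\in\mathcal R$ with $head(r)\in S$.

Fix a flat ABAF $D$ with a splitting set $S$. Let $\mathcal A_1=\mathcal A\cap S$ and $\mathcal A_2=\mathcal A\setminus S$. Let $\mathcal R_1$ consist of the rules with head in $S$, and let $\mathcal R_2=\mathcal R\setminus\mathcal R_1$. The *bottom* is the ABAF $D_1=(S,\mathcal R_1,\mathcal A_1,\overline{\phantom a})$, and the remainder is the *top*. Top rules may have sentences of $S$ in their bodies. The reduct evaluates these sentences, and we use it for arbitrary sets of bottom assumptions.

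**Definition 4 (Reduct).** For $X\subseteq\mathcal A_1$, the *$X$-reduct* is the ABAF $D_2^X=(\mathcal L\setminus S,\mathcal R_2^X,\mathcal A_2,\overline{\phantom a})$, where
$$\mathcal R_2^X=\{head(r)\gets body(r)\setminus S\ \mid\ r\in\mathcal R_2,\ body(r)\cap S\subseteq Th_{D_1}(X)\}.$$

We write $N$, $N_1$ and $N_{[X]}$ for the operators of $D$, $D_1$ and $D_2^X$, respectively.

**Proposition 2.** *For $X\subseteq\mathcal A_1$ and $Y\subseteq\mathcal A_2$ we have $Th_D(X\cup Y)=Th_{D_1}(X)\cup Th_{D_2^X}(Y)$, and consequently*
$$N(X\cup Y)=N_1(X)\cup N_{[X]}(Y).\tag{2}$$

*Proof.* By condition 2 of Definition 3, a derivation of a sentence in $S$ uses only rules in $\mathcal R_1$ and assumptions in $\mathcal A_1$. Thus $Th_D(X\cup Y)\cap S=Th_{D_1}(X)$.

Take a derivation from $X\cup Y$ of a sentence outside $S$. Cut off all subtrees with root in $S$, attaching $\top$ to any node that loses all its children. The removed roots lie in $Th_{D_1}(X)$, so what remains is a derivation from $Y$ in $D_2^X$. Conversely, take a derivation from $Y$ in $D_2^X$. The body sentences deleted from its rules lie in $Th_{D_1}(X)$, and attaching their derivations gives a derivation from $X\cup Y$ in $D$.

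Equation (2) follows because an assumption and its contrary lie on the same side of the splitting. ∎

The modification accounts for bottom assumptions that are neither accepted nor attacked.

**Definition 5.** Let $E_1\in\mathit{cf}(D_1)$ and $W=N_1(E_1)$, so that $E_1\subseteq W$. The *undecided assumptions*, the *undecided theory* and the *incompatible sentences* w.r.t. $E_1$ are
$$
\begin{aligned}
\mathsf{UA}&=W\setminus E_1,\\
\mathsf{UT}&=\{p\in S\mid T\vdash p\text{ in }D_1\text{ for some }T\subseteq W\text{ with }T\cap\mathsf{UA}\neq\emptyset\},\\
\mathsf{IS}&=S\setminus Th_{D_1}(W).
\end{aligned}
$$

Thus a sentence is incompatible when $E_1$ attacks the assumptions of *each* of its derivations. Section 4 compares this with the printed definition.

**Definition 6 (Modification).** Let $E_1\in\mathit{cf}(D_1)$. If $\mathsf{UA}=\emptyset$, the *modification* $D_2^\star$ w.r.t. $E_1$ is $D_2^{E_1}$. Otherwise, it is obtained from $D_2^{E_1}$ by adding a fresh assumption $x_u$ with a fresh contrary, the rule $\overline{x_u}\gets x_u$, and the rule
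$$head(r)\gets (body(r)\setminus S)\cup\{x_u\}$$
for each $r\in\mathcal R_2$ with $body(r)\cap\mathsf{IS}=\emptyset$ and $body(r)\cap\mathsf{UT}\ne\emptyset$. We call these rules $r$ *restored*, and we write $N_\star$ for the operator of $D_2^\star$.

**Example 2.** In Example 1, take $S=\{a,b,c,\overline a,\overline b,\overline c,p,q\}$. The top rules are $\overline y\gets p$ and $\overline z\gets q,b$. The only complete extension of $D_1$ is $E_1=\{a\}$, and its reduct has no rules. We have $W=\{a,b\}$, $\mathsf{UT}=\{b,\overline b,p\}$ and $\mathsf{IS}=\{\overline a,c,q\}$. So $D_2^\star$ has the rules $\overline{x_u}\gets x_u$ and $\overline y\gets x_u$. Its only complete extension is $\{z\}$, and we recover $\{a,z\}$.

The following proposition is the core of the proof.

**Proposition 3.** *Let $E_1\in\mathit{cf}(D_1)$, $E_2\subseteq\mathcal A_2$ and $E=E_1\cup E_2$, and let $D_2^\star$ be the modification w.r.t. $E_1$. Then*
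$$N(E)=N_1(E_1)\cup\big(N_\star(E_2)\cap\mathcal A_2\big)\qquad\text{and}\qquad N^2(E)=N_1^2(E_1)\cup N_\star^2(E_2).$$

*Proof.* Let $W=N_1(E_1)$. Applying (2) twice gives
$$N(E)=W\cup N_{[E_1]}(E_2),\qquad N^2(E)=N_1(W)\cup N_{[W]}\big(N_{[E_1]}(E_2)\big).\tag{3}$$
If $\mathsf{UA}=\emptyset$, then $W=E_1$ and $N_\star=N_{[E_1]}$, and we are done. Otherwise, by (3), it suffices to show that for all $Y\subseteq\mathcal A_2$,
$$N_\star(Y)=N_{[E_1]}(Y)\cup\{x_u\},\qquad N_\star(Y\cup\{x_u\})=N_{[W]}(Y).\tag{4}$$

No rule has head $x_u$. So derivations from $Y$ use only the rules of the $E_1$-reduct and do not yield $\overline{x_u}$. This is the first equation.

From $Y\cup\{x_u\}$ we do derive $\overline{x_u}$, and the occurrences of $x_u$ in bodies can be ignored. The second equation therefore follows once we check that, for $r\in\mathcal R_2$,
$$r\text{ is kept by the }E_1\text{-reduct or restored}\iff body(r)\cap S\subseteq Th_{D_1}(W).$$
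A kept rule satisfies the right-hand side because $E_1\subseteq W$, and a restored rule does so by the definition of $\mathsf{IS}$. Conversely, let $r$ satisfy the right-hand side, so that its body avoids $\mathsf{IS}$. If $r$ is not kept, its body contains a sentence of $Th_{D_1}(W)\setminus Th_{D_1}(E_1)$. Such a sentence lies in $\mathsf{UT}$, so $r$ is restored. ∎

These proofs also show that both parts are again flat. For $D_1$ this is immediate. In $D_2^\star$, every sentence of $\mathcal L\setminus S$ derivable from $Y\cup\{x_u\}$ lies in $Th_D(W\cup Y)$, and no rule has head $x_u$.

**Theorem 1.** *Let $S$ be a splitting set of a flat ABAF $D$, and let $\sigma\in\{\mathit{stb},\mathit{adm},\mathit{com},\mathit{pref},\mathit{grd}\}$. Let $D_2^\star$ denote the modification w.r.t. $E_1$, with $\mathsf{IS}$ as in Definition 5.*

1. *If $E_1\in\sigma(D_1)$ and $E_2\in\sigma(D_2^\star)$, then $E=E_1\cup E_2\in\sigma(D)$.*
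2. *If $E\in\sigma(D)$, then $E_1=E\cap\mathcal A_1\in\sigma(D_1)$ and $E_2=E\cap\mathcal A_2\in\sigma(D_2^\star)$.*

*Proof.* In statement 1 we have $E_2\subseteq\mathcal A_2$, since $x_u$ attacks itself. In statement 2 we have $E_1\in\mathit{cf}(D_1)$, by (2). So Proposition 3 applies in both.

**(admissible, complete).** By Proposition 3, each of the conditions $E\subseteq N(E)$, $E\subseteq N^2(E)$ and $E=N^2(E)$ holds iff the same condition holds both for $E_1$ in $D_1$ and for $E_2$ in $D_2^\star$. Both statements now follow from (1).

**(stable).** By (2), $E=N(E)$ iff $E_1=N_1(E_1)$ and $E_2=N_{[E_1]}(E_2)$. When $E_1=N_1(E_1)$, we have $\mathsf{UA}=\emptyset$ and so $N_\star=N_{[E_1]}$. Again both statements follow from (1).

**(preferred, grounded).** (1.) By the complete case, $E\in\mathit{com}(D)$. Let $F\in\mathit{com}(D)$ satisfy $F\supseteq E$ in the preferred case, or $F\subseteq E$ in the grounded case. Then $F\cap\mathcal A_1$ is complete in $D_1$, so it equals $E_1$. Hence $F\cap\mathcal A_2$ is complete in the same modification $D_2^\star$, so it equals $E_2$. Thus $F=E$.

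(2.) Let $E$ be grounded. By Proposition 1, $D_1$ has a grounded extension $G_1$, and the modification w.r.t. $G_1$ has a grounded extension $G_2$. By statement 1 and uniqueness, $E=G_1\cup G_2$, as required.

Let $E$ be preferred. Then $E_1$ and $E_2$ are complete. The set $E_2$ is maximal, since a complete $F_2\supsetneq E_2$ would give a complete $E_1\cup F_2\supsetneq E$. To see that $E_1$ is maximal, let $E_1\subseteq F_1\in\mathit{com}(D_1)$ and put $X=F_1\cup E_2$. By (2),
$$F_1\subseteq N_1(F_1)\cap N_1^2(F_1)\subseteq N(X)\cap N^2(X).$$
Moreover, $F_1\subseteq N_1(F_1)\subseteq N_1(E_1)\subseteq N(E)$, so $E\subseteq X\subseteq N(E)$. Applying $N^2$ to $E\subseteq X$ and $N$ to $X\subseteq N(E)$ gives
$$E=N^2(E)\subseteq N^2(X)\cap N(X).$$
Hence $X=F_1\cup E$ is admissible. By Proposition 1 it lies in a complete extension, which equals $E$ by maximality. Thus $F_1=E_1$. ∎

## 4 Choosing the Incompatible Sentences

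This section justifies the change of definition and is not needed for the proof of Theorem 1. Just before their Definition 14, BDW take the incompatible sentences to be
$$\mathsf{IS}^{\circ}=Th_{D_1}(E_1^+)\cup\overline{E_1},$$
where $E_1^+=\mathcal A_1\setminus W$ is the set of bottom assumptions attacked by $E_1$.

Under stable semantics $\mathsf{UA}=\emptyset$, so this set is never consulted and Theorem 1 is exactly the printed statement. Theorem 1 also gives the printed statement whenever $\mathsf{IS}^\circ$ and $\mathsf{IS}$ restore the same rules. In general, however, $\mathsf{IS}^\circ$ errs in two ways. It can contain a sentence that also has an unattacked derivation. It can also miss a sentence whose derivations all combine attacked with unattacked assumptions.

**Example 3.** We continue Example 2, where $E_1=\{a\}$. Here $E_1^+=\{c\}$ and $\mathsf{IS}^\circ=\{\overline a,c,p\}$, which contains $p$ and misses $q$. The printed modification therefore has the rules $\overline{x_u}\gets x_u$ and $\overline z\gets x_u$. Its only complete extension is $\{y\}$, and $\{z\}$ is not admissible in it.

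Let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{pref},\mathit{grd}\}$. The sets $\{a\}$ and $\{y\}$ are $\sigma$-extensions of the two parts, but $\{a,y\}\notin\mathit{adm}(D)$ by Example 1. Conversely, $\{a,z\}\in\sigma(D)$, but $\{z\}$ is not a $\sigma$-extension of the printed modification. So both statements of BDW's Theorem 3 fail as printed.

No set other than $\mathsf{IS}$ repairs the construction for every top.

**Proposition 4.** *Let $D_1$ be a flat ABAF with set of sentences $S$, let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{pref},\mathit{grd}\}$, and let $E_1\in\sigma(D_1)$ with $\mathsf{UA}\neq\emptyset$. Let $I\subseteq S$. Suppose that, with $I$ in place of $\mathsf{IS}$, both statements of Theorem 1 hold for this $E_1$ in every flat ABAF with bottom $D_1$. Then $I=\mathsf{IS}$.*

*Proof.* Fix $u\in\mathsf{UA}$ and $p\in S$. Let $D$ extend $D_1$ by a fresh assumption $y$, a fresh contrary $\overline y$, and the rule $\overline y\gets p,u$. By flatness $u\notin Th_{D_1}(E_1)$, so the reduct deletes this rule. As $u\in\mathsf{UT}$, the modification built from $I$ restores it, as $\overline y\gets x_u$, iff $\{p,u\}\cap I=\emptyset$. Hence $\{y\}$ is a $\sigma$-extension of that modification iff $\{p,u\}$ meets $I$. The same holds with $\mathsf{IS}$ in place of $I$.

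By the hypothesis and Theorem 1, both conditions are equivalent to $E_1\cup\{y\}\in\sigma(D)$. So $\{p,u\}$ meets $I$ iff it meets $\mathsf{IS}$. Since $u\notin\mathsf{IS}$, the choice $p=u$ gives $u\notin I$. For arbitrary $p$ we then obtain $p\in I\iff p\in\mathsf{IS}$. ∎

If rules with underivable bodies are excluded, as in BDW, the same proof shows that $I$ and $\mathsf{IS}$ agree on all derivable sentences. These are then the only sentences that can occur in a body.

## 5 Related Work

The closest work is BDW, to whom the form of the theorem, the reduct, and the modification with its assumption $x_u$ are due. Their scheme follows those for Dung's frameworks (Baumann 2011) and for SETAFs (Buraglio et al. 2024). Our set $\mathsf{IS}$ appears to be what they intended, since their argument for complete semantics infers a counter-attack by $E_1$ from the presence of an incompatible sentence. What we add is the reading of the modification as two reducts in (4), the proof that results from it, and the correction.

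Berthold et al. (2026) split finite frameworks with collective attacks and supports, also by means of a self-attacking auxiliary argument, and argue semantics by semantics. Their setting captures non-flat ABA after instantiation, and in it only one direction holds for grounded semantics. The problem of Example 3 does not arise for SETAFs, where each attack has one explicit set of attackers, whereas a sentence may have many derivations.

The tools we use are well known. Dung (1995) observed that defence is the square of the operator of unattacked arguments, and Besnard and Doutre (2004) characterised the semantics by set equations. The same pattern underlies the alternating fixpoint of Van Gelder (1993). Proposition 2 is in essence the negation-free case of the theorem of Lifschitz and Turner (1994). The last step in the proof of Theorem 1 is an operator form of the usual argument for directionality of preferred semantics (Baroni and Giacomin 2007; Dvořák et al. 2024).

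The idea of obtaining splitting theorems by decomposing an operator on a product lattice was developed in general by Vennekens, Gilis and Denecker (2006). Our proof is in that spirit but uses none of their results. To apply such a theory here, one would still have to identify the top component of $N^2$ with the defence operator of the syntactically defined framework $D_2^\star$, which is the content of Proposition 3.

## 6 Conclusion and Future Work

We have proved the splitting theorem for flat ABAFs under five semantics, with a corrected set of incompatible sentences. The proof compares two applications of one operator before and after splitting. The correction does not complicate the algorithm: for a finite ABAF, $\mathsf{IS}$ is found by two runs of forward chaining in the bottom, one from $E_1$ and one from $W$.

We have not treated BDW's separate theorems on SETAF splitting and parametrised splitting. Another natural question concerns non-flat ABAFs. There, defence is required only against closed attackers, so the characterisations in (1) would have to be replaced.
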